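# Learning from Label Proportions with Arbitrary Sources: The Optimal Approximation Factor and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning from label proportions (LLP) when each bag is sampled from its own distribution, and these distributions need have nothing in common. For bags of size $k$, we show that matching proportions in absolute loss comes within a factor $\alpha_k\sim\sqrt{\pi k/2}$ of the best error in the class. This is asymptotically optimal, constant included: even with unlimited data no proper learner does better, and improper learners gain at most a factor of two. We then determine the minimax error, up to a logarithmic factor, for every class of VC dimension $d\ge3$, every list of bag sizes, and every value $\nu$ of the best error. We do so both when a bag's size may depend on its distribution and when it may not. In the second case, a proportion risk with signed weights breaks the $\sqrt k$ barrier. For example, with $M$ bags split evenly between sizes $k$ and $2k$, the rate is $\nu+d/M+(\sqrt k\,\nu)^{4/5}(d/M)^{1/5}$. The lower bounds come from a partial differential equation satisfied by the law of a bag.

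## 1 INTRODUCTION

In LLP, a learner receives bags of unlabeled instances together with the fraction of positive labels in each bag, and must learn to classify individual instances. Scott and Zhang (2019) viewed pairs of bags as corrupted sources, weighted them by their degree of corruption, and obtained a consistent learner. Their analysis requires all bags to share the same class-conditional distributions. When bags are precincts, hospitals or advertising campaigns, there is little reason to expect this. An association between features and labels across bags may then differ from the association among individuals, which is known as the ecological fallacy (King, 1997).

We ask what can be guaranteed when every bag has its own arbitrary distribution. Consistency is then impossible in general. The question becomes how small an error can be achieved, given that some classifier in the class has error $\nu$. We answer it with matching upper and lower bounds.

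### 1.1 Related Work and Contributions

Most guarantees for LLP assume that the bags share some structure. Quadrianto et al. (2009) and Scott and Zhang (2019, 2020) assume common class-conditional distributions. Busa-Fekete et al. (2023, 2025), Li et al. (2024), Applebaum et al. (2025) and Chen et al. (2026) assume that all labeled instances are iid. Ma et al. (2026) assume a common posterior. Our lower bounds do not apply within these smaller models.

The closest work is that of Yu et al. (2014). They analyze empirical proportion risk minimization, and their Section 6.2 introduces the model of instances that are iid given the bag. Their instance-level guarantees in that model require nearly pure bags, or a classifier that matches the class prior of every source exactly. Proportion matching was later shown to be inconsistent in the agnostic setting (Scott and Zhang, 2020; Li et al., 2024).

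Our contributions are as follows. To our knowledge, neither the optimal approximation factor nor the dependence of the minimax error on $\nu$ was known in this model.

1. We show that the optimal approximation factor for proper learning is $(1+o(1))\sqrt{\pi k/2}$, and that proportion matching with the absolute loss attains it (Theorems 2 and 3).
2. We find the minimax error for arbitrary sources and arbitrary bag sizes (Theorem 4).
3. We find the minimax error when sizes are unrelated to sources, and attain it with a weighted empirical risk that does not require knowing $\nu$ (Theorem 5).

Some ingredients are classical. Lemma 1 is an inequality of the type studied by Hornich (1941) and Mattner (2003). The variance of a group mean splits into a between-group part and a within-group part that depends on group size. This split is standard in ecological analysis (Steel et al., 2006), and Graham (2008) uses contrasts between group sizes for identification. Theorem 5 rests on a truncated form of that idea.

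### 1.2 Notation and Terminology

Labels lie in $\{0,1\}$. A *source* is a distribution $P$ on $\mathcal X\times\{0,1\}$, and a *population* is a distribution $\mu$ over sources.

There are $M$ independent bags with fixed sizes $k_1,\dots,k_M$, and $n=\sum_ik_i$. For bag $i$, a source $P_i$ is drawn from a population $\mu_i$, and then $k_i$ pairs $(X_{ij},Y_{ij})$ are drawn iid from $P_i$. The $\mu_i$ may be point masses. The learner sees the $X_{ij}$ and the realized proportions $\gamma_i=\frac1{k_i}\sum_jY_{ij}$.

The risk of a classifier $f:\mathcal X\to\{0,1\}$, and its *residual* on bag $i$, are
$$
\mathcal E(f)=\frac1M\sum_{i=1}^M\int P(f(X)\ne Y)\,d\mu_i(P),\qquad r_i(f)=\gamma_i-\frac1{k_i}\sum_{j=1}^{k_i}f(X_{ij}).
$$
Let $\mathcal F$ be a class of VC dimension $d\ge1$ satisfying the usual measurability conditions, and let $\mathcal E^*=\inf_{f\in\mathcal F}\mathcal E(f)$. A *rule* is a possibly randomized map from the data to a classifier. It is *proper* if its output lies in $\mathcal F$.

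For $\delta\in(0,1)$, put
$$
D=(d+1)\log(2n+1)+\log(3/\delta).
$$
The constant $C$, and the constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$, are universal unless stated otherwise.

### 1.3 Outline

Section 2 treats arbitrary sources, and Section 3 treats sources drawn from a common population. Section 4 gives a convex kernel rule, and Section 5 lists what remains open. All proofs are in Section 6.

## 2 LEARNING FROM ARBITRARY SOURCES

### 2.1 The Residual of a Single Bag

False positives and false negatives cancel in a residual, but independence limits how well they can cancel. Let $S_k$ be a sum of $k$ independent uniform signs, and define
$$
\alpha_k=\frac{k}{\mathbb E|S_k|}=4^{\lfloor k/2\rfloor}\binom{2\lfloor k/2\rfloor}{\lfloor k/2\rfloor}^{-1}.
$$
This sequence is nondecreasing, with $\alpha_1=1$, $\alpha_2=2$ and $\alpha_k\sim\sqrt{\pi k/2}$.

**Lemma 1.** *Let $r$ be the residual of a classifier $f$ on a bag of size $k$ from a source $P$, and let $e=P(f(X)\neq Y)$. Then*
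$$
e/\alpha_k\le\mathbb E|r|\le e,\qquad \mathbb E\min\{1,kr^2\}\ge e/24 .
$$

### 2.2 The Optimal Approximation Factor

**Theorem 2.** *Suppose $k_i\le k$ for all $i$, and let $\hat f$ minimize $\sum_i|r_i(f)|$ over $\mathcal F$. For any populations, with probability at least $1-\delta$,*
$$
\mathcal E(\hat f)\le\alpha_k\left(\mathcal E^*+C\sqrt{\frac{d+\log(1/\delta)}{M}}\right).
$$

This rule uses only the first absolute moment of the residual, whereas a learner with unlimited data knows the entire joint law of features and proportions. The next theorem shows that, asymptotically, this extra knowledge does not improve the factor.

**Theorem 3.** *Let $\mathcal X=\{0,1\}$, $f_+(x)=x$, $f_-(x)=1-x$ and $\mathcal F=\{f_+,f_-\}$. For every $k$ there are populations $\mu_+$ and $\mu_-$, each obtained from the other by flipping all labels, with these properties:*

- *The observed bag of size $k$ has exactly the same law under $\mu_+$ and $\mu_-$.*
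- *The risk of $f_\pm$ under $\mu_\pm$ is a number $\nu_k\le1/2$, and $\limsup_{k\to\infty}\alpha_k\nu_k\le1$.*

*Consequently, for any number of bags of size $k$, every proper rule has risk $1-\nu_k$ with probability at least $1/2$ under one of the two populations. Every rule, proper or not, has expected risk at least $1/2$ under one of them.*

Call a factor $\alpha$ *achievable* if every VC class admits a rule with $\Pr(\mathcal E(\hat f)>\alpha\mathcal E^*+\epsilon)\to0$ as $M\to\infty$, for all $\epsilon>0$ and all populations. Together, the two theorems show that the best factor achievable by proper rules is
$$
(1+o(1))\sqrt{\pi k/2}.
$$
For improper rules it is at least $(1-o(1))\sqrt{\pi k/8}$.

**Additional remarks:** **(1)** For $k=2$ the proper factor is exactly $\alpha_2=2$. Let $\mu_+$ give probability $2/3$ to the source with $X$ uniform and $Y=X$, and probability $1/6$ to each of the point masses at $(0,1)$ and $(1,0)$. The law of an observed bag is invariant under flipping the labels, while $f_+$ and $f_-$ have risks $1/3$ and $2/3$.

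**(2)** The choice of loss matters, because matching proportions in squared loss has factor at least $k$. Take the source with $X$ uniform and $Y=X$ with probability $1-p$, and the point mass at $(0,1)$ otherwise. Then $f_+$ and $f_-$ have risks $p$ and $1-p$, and mean squared residuals $p$ and $(1-p)/k$. The squared loss prefers $f_-$ as soon as $p>1/(k+1)$.

### 2.3 Bags of Different Sizes

Clipping each residual at the scale $1/\sqrt{k_i}$ improves the estimation term and handles all lists of sizes. For real $K\ge1$, let $M_K=\#\{i:k_i>K\}$, and define
$$
\Phi_{\rm arb}(\nu,d)=\min\Big\{1,\ \inf_{K\ge1}\Big(\sqrt K\,\nu+\frac{d+M_K}{M}\Big)\Big\}.
$$

**Theorem 4.** *Fix any bag sizes.*

*(a) Let $\hat f$ minimize $\sum_i\min\{1,k_ir_i(f)^2\}$ over $\mathcal F$. For any populations, $\mathcal E(\hat f)\lesssim\Phi_{\rm arb}(\mathcal E^*,D)$ with probability at least $1-\delta$.*

*(b) Let $d\ge3$ and $\nu\in(0,1]$. For every rule $\hat f$ there are populations with $\mathcal E^*\le\nu$ and $\mathbb E\,\mathcal E(\hat f)\gtrsim\Phi_{\rm arb}(\nu,d)$.*

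In particular, if all sizes lie in $[k,2k]$, the rate is $\min\{1,\sqrt k\,\nu+d/M\}$, however the sizes vary within that range.

## 3 LEARNING FROM A COMMON POPULATION OF SOURCES

We now suppose that $\mu_1=\dots=\mu_M$. Sources remain arbitrarily heterogeneous, but the size of a bag carries no information about its source. The populations of Theorem 3 are of this kind, so nothing is gained when all sizes are equal. When sizes differ, the rate can be much faster.

### 3.1 A Weighted Proportion Risk

Fix a scale $K\ge1$. Call bag $i$ *large* if $k_i>K$, and let $\bar u_K$ be the average of $1/k_i$ over the large bags, or zero if there are none. Define
$$
s_i=\begin{cases}1,&k_i\le K,\\ K(1/k_i-\bar u_K),&k_i>K,\end{cases}
\qquad N_K=\sum_{i=1}^Ms_i^2 .
$$
Note that $|s_i|\le1$. We regard $N_K$ as the effective sample size at scale $K$. A small bag counts fully, while a large bag counts only to the extent that its size differs from those of the other large bags.

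We use the truncated square
$$
\varphi(t)=\begin{cases}t^2,&|t|\le1,\\2-(2-|t|)^2,&1\le|t|\le2,\\2,&|t|\ge2,\end{cases}
\qquad \varphi_K(r)=\varphi(\sqrt K\,r/16).
$$
When $N_K>0$, set
$$
\hat L_K(f)=\sum_{i=1}^Mw_i\,\varphi_K(r_i(f)),\qquad w_i=\frac{s_i+2^{10}s_i^2}{N_K}.
$$
The weights can be negative. On large bags, the term $s_i$ regresses the loss on $1/k_i$ and so detects errors that cancel within a bag. The term $s_i^2$ detects errors that do not cancel.

The rule selects the classifier and the scale together:
$$
(\hat f,\hat K)\in\operatorname*{arg\,min}_{f\in\mathcal F,\ K}\ \Big\{\hat L_K(f)+2^{25}D/N_K\Big\}.\tag{1}
$$
Here $K$ ranges over the powers of two in $[1,2n]$ with $N_K>0$. We have not optimized the constants.

### 3.2 The Minimax Rate

With the convention $d/0=\infty$, define
$$
\Phi_{\rm com}(\nu,d)=\min\Big\{1,\ \inf_{K\ge1}\Big(\sqrt K\,\nu+\frac d{N_K}\Big)\Big\}.
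$$

**Theorem 5.** *Fix any bag sizes.*

*(a) For every common population, the rule (1) satisfies $\mathcal E(\hat f)\lesssim\Phi_{\rm com}(\mathcal E^*,D)$ with probability at least $1-\delta$.*

*(b) Let $d\ge3$ and $\nu\in(0,1]$. For every rule $\hat f$ there is a common population with $\mathcal E^*\le\nu$ and $\mathbb E\,\mathcal E(\hat f)\gtrsim\Phi_{\rm com}(\nu,d)$.*

A learner can therefore trade approximation against estimation. It may accept the factor $\sqrt K$ in exchange for $N_K$ effective examples, and no rule improves on the best such trade.

For illustration, suppose half of the bags have size $k$ and half have size $2k$. Then $N_K\asymp M\min\{1,K/k\}^2$, and optimizing over $K$ gives
$$
\Phi_{\rm com}(\nu,d)\asymp\min\Big\{1,\ \nu+\frac dM+(\sqrt k\,\nu)^{4/5}\Big(\frac dM\Big)^{1/5}\Big\}.
$$
Up to the logarithm, the number of bags needed to reach a small error $\epsilon\ge C\nu$ is thus of order
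$$
\frac d\epsilon\left(1+\Big(\frac{\sqrt k\,\nu}{\epsilon}\Big)^4\right).
$$
Down to the barrier $\sqrt k\,\nu$, this is the usual noiseless sample size $d/\epsilon$. Going below the barrier by a factor $t$ costs a further factor $t^4$.

## 4 A CONVEX DISCRIMINATION RULE

A factor of order $\sqrt k$ can be attained by convex optimization in the kernel setting of Scott and Zhang (2019). Let $B(R)$ be the ball of radius $R$ in the RKHS of a kernel bounded by one. For real-valued $g$, define $r_i(g)$ as before. Define $\mathcal A(g)$ like $\mathcal E$, but with the loss $|Y-g(X)|$.

**Proposition 6.** *Suppose $k_i\le k$ for all $i$. Let $\hat g$ minimize the convex function $\sum_i|r_i(g)|$ over $B(R)$, and let $\hat f=\mathbf 1\{\hat g\ge1/2\}$. For any populations, with probability at least $1-\delta$,*
$$
\mathcal E(\hat f)\le(4\alpha_k+2)\left(\inf_{g\in B(R)}\mathcal A(g)+C(1+R)\sqrt{\frac{\log(2/\delta)}M}\right).
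$$

For a universal kernel on a compact metric space, the infimum tends to the Bayes risk as $R\to\infty$. By Theorem 3, no rule can guarantee an $o(\sqrt k)$ multiple of the Bayes risk.

## 5 DISCUSSION

When bags share no structure, the ecological fallacy inflates the best error by a factor of order $\sqrt k$, and by no more. Proportion matching with the absolute loss, although inconsistent, is asymptotically the best proper rule in this sense.

Three points are not settled here. The best constant for improper rules is determined only within a factor of two. The upper and lower bounds in Theorems 4 and 5 differ by a factor $\log n$ in the term containing $d$, although they match in the term containing $\nu$. Finally, we do not know whether the rate of Theorem 5 can be attained efficiently for natural classes.

## 6 PROOFS

We prove the upper bounds first. All lower bounds are then deduced from one construction, Theorem 10.

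### 6.1 Proof of Lemma 1

Write $kr=\sum_jZ_j$, where $Z_j=Y_j-f(X_j)\in\{-1,0,1\}$. The triangle inequality gives $\mathbb E|r|\le e$.

Let $J$ count the nonzero $Z_j$, so that $\mathbb EJ=ke$. Given $J=j\ge1$, the variable $kr$ is a sum of $j$ iid signs, each positive with some probability $p$. If $0<p<1$, the likelihood ratio of $|kr|$ to $|S_j|$ at $t\ge0$ is
$$
(4p(1-p))^{j/2}\cosh\Big(\frac t2\log\frac p{1-p}\Big).
$$
This is nondecreasing in $t$, so $|kr|$ stochastically dominates $|S_j|$. The same is obvious for $p\in\{0,1\}$. Hence $\mathbb E[|kr|\mid J=j]\ge j/\alpha_j\ge j/\alpha_k$.

Since $\mathbb ES_j^4\le3j^2$, the Paley–Zygmund inequality gives $\Pr(S_j^2\ge j/2)\ge1/12$. Therefore $\mathbb E[\min\{1,kr^2\}\mid J=j]\ge j/(24k)$. Averaging both bounds over $J$ finishes the proof. ∎

### 6.2 Proofs of Theorem 2 and Proposition 6

Let $\hat L(f)=\frac1M\sum_i|r_i(f)|$ and $L=\mathbb E\hat L$. Lemma 1 gives $\mathcal E(f)/\alpha_k\le L(f)\le\mathcal E(f)$.

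Let $\epsilon_i$ be independent uniform signs, and let $j_i$ be independent and uniform on $\{1,\dots,k_i\}$. By symmetrization, contraction and Jensen's inequality,
$$
\mathbb E\sup_f|\hat L-L|\le\frac4M\mathbb E\sup_f\Big|\sum_i\epsilon_ir_i(f)\Big|\le\frac4M\mathbb E\sup_f\Big|\sum_i\epsilon_i\big(Y_{ij_i}-f(X_{ij_i})\big)\Big|\lesssim\sqrt{d/M}.
$$
The last step uses the standard bound $\mathbb E\sup_f|\sum_{i\le M}\epsilon_if(x_i)|\lesssim\sqrt{dM}$, valid for any fixed points. McDiarmid's inequality turns this into a high-probability bound. Theorem 2 follows from $L(\hat f)\le\inf_fL(f)+2\sup_f|\hat L-L|$.

For Proposition 6, let $r$ be the average of $k$ iid real variables $Z_j$ with mean $m$, and let primes denote independent copies. By symmetry and two applications of Jensen's inequality,
$$
2\mathbb E|r|\ge\mathbb E|r-r'|=\mathbb E\Big|\frac1k\sum_j\epsilon_j|Z_j-Z_j'|\Big|\ge\frac{\mathbb E|Z_1-Z_1'|}{\alpha_k}\ge\frac{\mathbb E|Z_1-m|}{\alpha_k}.
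$$
Since $|m|\le\mathbb E|r|$, we obtain $\mathcal A(g)/(2\alpha_k+1)\le L(g)\le\mathcal A(g)$. Also $\mathcal E(\hat f)\le2\mathcal A(\hat g)$. Now repeat the argument above, using $|r_i(g)|\le1+R$ and $\mathbb E\sup_{g\in B(R)}|\sum_i\epsilon_ig(x_i)|\le R\sqrt M$. ∎

### 6.3 Proof of Theorem 4(a)

The next lemma allows signed summands. Its proof uses symmetrization with a quadratic offset, as in Liang et al. (2015).

**Lemma 7.** *Let $\xi_i(f)\in[-B,B]$ depend only on $\gamma_i$ and the values of $f$ on bag $i$. Put $\hat L=\sum_i\xi_i$, $L=\mathbb E\hat L$ and $V=\sum_i\mathbb E\xi_i^2$. For each $\lambda>0$, with probability at least $1-\delta/(2n+1)$,*
$$
|\hat L(f)-L(f)|\le4\lambda V(f)+(4\lambda B^2+1/\lambda)D\quad\text{for all }f\in\mathcal F.
$$

*Proof.* Let $\hat V=\sum_i\xi_i^2$, and let $\xi_i'$ be computed from an independent copy of bag $i$. Apply Jensen's inequality, and then swap each bag with its copy at random. This gives
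$$
\mathbb E\sup_fe^{\pm\lambda(\hat L-L)-\lambda^2(\hat V+V)}\le\mathbb E\sup_f\prod_ie^{\lambda\epsilon_i(\xi_i-\xi_i')-\lambda^2(\xi_i^2+\xi_i'^2)}.
$$
Given both samples, Sauer's lemma leaves at most $(2n+1)^d$ distinct products. Each has mean at most one over the signs, because $\cosh t\le e^{t^2/2}$.

By Markov's inequality, each of the two uniform bounds
$$
\pm(\hat L-L)\le\lambda(\hat V+V)+D/\lambda
$$
fails with probability at most $(2n+1)^de^{-D}=\delta/(3(2n+1))$. Apply the upper bound once more, with $\xi_i^2$ in place of $\xi_i$ and $1/(2B^2)$ in place of $\lambda$. This yields $\hat V-V\le(\hat V+V)/2+2B^2D$, that is, $\hat V\le3V+4B^2D$. Combining the three events proves the lemma. ∎

Take $\xi_i(f)=\min\{1,k_ir_i(f)^2\}/M$, so that $B=1/M$ and $V\le L/M$. With $\lambda=M/8$, Lemma 7 gives $|\hat L-L|\le L/2+9D/M$. Hence $L(\hat f)\le3L(f)+36D/M$ for every $f\in\mathcal F$.

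By Lemma 1 and the inequality $\min\{1,kr^2\}\le\sqrt k\,|r|$, for every $f$ and $K$,
$$
\mathcal E(f)/24\le L(f)\le\sqrt K\,\mathcal E(f)+M_K/M .
$$
The result follows. ∎

### 6.4 Proof of Theorem 5(a)

We first check that $N_K$ is nondecreasing. Let $K<K'$. Replacing $\bar u_K$ by $\bar u_{K'}$ in the definition of $N_K$ can only increase it, since the mean minimizes a sum of squared deviations. After this replacement, each bag with $k_i\le K'$ contributes at most one. Every other bag contributes at most $K'^2(1/k_i-\bar u_{K'})^2$. Thus $N_K\le N_{K'}$.

**Lemma 8.** *Assume a common population and $N_K>0$. Let $L_K=\mathbb E\hat L_K$ and $G_K(f)=N_K^{-1}\sum_is_i^2\,\mathbb E\varphi_K(r_i(f))$. For every classifier $f$,*
$$
2^{-10}\mathcal E(f)+G_K(f)\le L_K(f)\le129\sqrt K\,\mathcal E(f).
$$

*Proof.* All terms are linear in the population, so it suffices to treat a single source. Let $Z_j=Y_j-f(X_j)$, $j\ge1$, be iid, with mean $m$, second moment $e$ and variance $v=e-m^2$. Note that $|m|\le e$. Let $\bar Z_k$ be the average of the first $k$ terms, and put $g(k)=\mathbb E\varphi_K(\bar Z_k)$.

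Since $\min\{1,t^2\}\le\varphi(t)\le2|t|$, Lemma 1 gives
$$
g(k)\le\sqrt K\,e/8\ \text{ for all }k,\qquad g(k)\ge e/(24\cdot256)\ \text{ for }k\le K.\tag{2}
$$

*Slopes.* For integers $k>K$, define
$$
\beta_k=\frac{g(k)-g(k+1)}{K\left(\frac1k-\frac1{k+1}\right)},\qquad \Delta=\bar Z_k-\bar Z_{k+1}.
$$
By exchangeability, $\mathbb E[\Delta\mid\bar Z_{k+1}]=0$. Also $\mathbb E\Delta^2=v/(k(k+1))$ and $|\Delta|\le2/(k+1)$. It follows that $g(k)-g(k+1)=\mathbb ET$, where
$$
T=\varphi_K(\bar Z_k)-\varphi_K(\bar Z_{k+1})-\varphi_K'(\bar Z_{k+1})\Delta .
$$
Because $\varphi'$ is 2-Lipschitz, $|T|\le K\Delta^2/256$. Moreover, $T=K\Delta^2/256$ outside the event $A=\{\max(|\bar Z_k|,|\bar Z_{k+1}|)>16/\sqrt K\}$. Therefore
$$
|\beta_k|\le v/256,\qquad 256\,\beta_k\ge v-8\Pr(A).\tag{3}
$$

The $s_i$ sum to zero over the large bags. If there are any such bags, then, summing over large bags only,
$$
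\sum_is_ig(k_i)=\frac1{2M_K}\sum_{i,j}(s_i-s_j)\big(g(k_i)-g(k_j)\big),\qquad\sum_is_i^2=\frac1{2M_K}\sum_{i,j}(s_i-s_j)^2.
$$
When $k_i\ne k_j$, telescoping shows that $(g(k_i)-g(k_j))/(s_i-s_j)$ is a convex combination of the $\beta_k$. So there is a convex combination $\bar\beta$ of the $\beta_k$, $k>K$, such that
$$
N_KL_K(f)=\sum_{k_i\le K}1025\,g(k_i)+\sum_{k_i>K}s_i^2\big(\bar\beta+1024\,g(k_i)\big).\tag{4}
$$
The upper bound follows from (2), (3) and (4).

For the lower bound, (2) gives $1024\,g(k_i)\ge e/6$ on small bags. It remains to show that $\bar\beta+1023\,g(k_i)\ge2^{-10}e$ on large bags.

*Case 1: $|m|\le1/(2\sqrt K)$.* Then $v\ge e/2$. On $A$, one of the two averages deviates from $m$ by more than $8/\sqrt K$. Chebyshev's inequality gives $\Pr(A)\le v/32$. By (3), every $\beta_k$ is at least $3v/1024\ge2^{-10}e$.

*Case 2: $|m|>1/(2\sqrt K)$.* For $k>K$, the variance of $\bar Z_k$ is at most $1/K$. By Cantelli's inequality, $|\bar Z_k|\ge1/(4\sqrt K)$ with probability at least $1/17$. Thus $g(k)\ge2^{-12}/17$, and
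$$
\bar\beta+1023\,g(k)\ge-2^{-8}+\frac{1023}{17\cdot2^{12}}>2^{-10}.\qquad∎
$$

Now apply Lemma 7 to $\xi_i=w_i\varphi_K(r_i(f))$. Since $|w_i|\le1025|s_i|/N_K$ and $0\le\varphi\le2$, we may take $B=2050/N_K$. Lemma 8 gives
$$
V\le2\cdot1025^2\,G_K/N_K\le2\cdot1025^2\,L_K/N_K .
$$
Choose $\lambda=N_K/(16\cdot1025^2)$, and take a union bound over the at most $2n$ scales. With probability at least $1-\delta$, for all $f$ and all $K$ in the grid,
$$
\tfrac12L_K(f)\le\hat L_K(f)+2^{25}D/N_K\le\tfrac32L_K(f)+2^{26}D/N_K .
$$
By (1) and Lemma 8, $\mathcal E(\hat f)\lesssim\sqrt K\,\mathcal E^*+D/N_K$ for every $K$ in the grid.

Finally, $N_K$ is nondecreasing and equals $M$ for $K\ge n$. So for every real $K\ge1$ with $N_K>0$, some grid point $K'\le2K$ has $N_{K'}\ge N_K$. ∎

### 6.5 Indistinguishable Populations

Let $\mathcal X=\{0,1\}$, and recode $X'=2X-1$ and $Y'=2Y-1$. Parametrize a source by $\theta=(a,b,c)$, where $a=\mathbb EX'$, $b=\mathbb EY'$ and $c=\operatorname{Cov}(X',Y')$. The probability of $(x,y)\in\{\pm1\}^2$ is $((1+ax)(1+by)+cxy)/4$.

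With $q=ab+c$, the set of valid parameters is
$$
\Theta=\{\theta:\ 1-q\ge|a-b|,\ \ 1+q\ge|a+b|\}\subset[-1,1]^3 .
$$
The risk of $f_+$ is $(1-q)/2$. Flipping the labels maps $(a,b,c)$ to $(a,-b,-c)$.

The following equation is a form of the ultrahyperbolic equation of John (1938). What matters for us is that the bag size enters only through the coefficient $1/k$.

**Lemma 9.** *Let $F_o(\theta)$ be the probability that a bag of size $k$ from the source $\theta$ produces the observation $o$, and let $u=1/k$. Then*
$$
\partial_cF_o=u\,(\partial_a\partial_bF_o+c\,\partial_c^2F_o).
$$
*Consequently, if $\psi$ is smooth on $\mathbb R^3$ and supported in $\Theta$, then*
$$
\sigma=-\partial_c\psi-u\big(\partial_a\partial_b\psi+\partial_c^2(c\psi)\big)\tag{5}
$$
*satisfies $\int F_o\,\sigma\,d\theta=0$ for every $o$.*

*Proof.* Given the two counts $\sum_jX_j$ and $\sum_jY_j$, the arrangement of the features is uniform. So it suffices to treat the joint probabilities of these counts. They are the coefficients of
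$$
\mathbb E\prod_j(1+sX_j')(1+tY_j')=h^k,\qquad h=(1+as)(1+bt)+cst,
$$
in the basis $(1+s)^i(1-s)^{k-i}(1+t)^l(1-t)^{k-l}$, $0\le i,l\le k$. Direct differentiation gives
$$
(\partial_a\partial_b+c\,\partial_c^2)h^k=kst\,h^{k-1}+k(k-1)st\,h^{k-2}\big[(1+as)(1+bt)+cst\big]=k^2st\,h^{k-1}=k\,\partial_ch^k .
$$
The second claim follows by integration by parts. ∎

The positive and negative parts of $\sigma$ thus define populations that bags of size $k$ cannot distinguish. We will choose $\psi$ so that these parts lie near opposite faces of $\Theta$.

Write $Q_\pm^k$ for the law of an observed bag of size $k$ under $\mu_\pm$, and let $H^2(Q,Q')=\sum_o(\sqrt{Q(o)}-\sqrt{Q'(o)})^2$.

**Theorem 10.** *For each $\eta\in(0,1)$ there are $\tau_0>0$ and $C_\eta$ such that the following holds. For all $0<\tau\le\tau_0$ and $0\le u_0\le(1-\eta)\tau^2$, there is a population $\mu_+$, with label-flipped version $\mu_-$, such that:*

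*(a) The risk of $f_+$ under $\mu_+$ is at most $(\sqrt{2/\pi}+\eta)\tau+C_\eta\tau^2$.*

*(b) If $1/k=u_0$, then $Q_+^k=Q_-^k$.*

*(c) If $\eta=9/10$ and $1/k\le\tau^2/10$, then $H^2(Q_+^k,Q_-^k)\lesssim\tau^{-4}(1/k-u_0)^2$.*

*Proof.* Constants in this proof may depend on $\eta$. Assume $\tau\le1/16$, and let $u$ range over $[0,(1-\eta)\tau^2]$.

**Step 1: a Gaussian profile.** Let $\Psi_u(a,b,c)$ be the density at $(a,b)$ of the centered bivariate normal law with variances $\tau^2$ and covariance $-cu$. The derivative of such a density in its covariance equals its mixed second derivative (Plackett, 1954). Hence
$$
\partial_c\Psi_u+u\,\partial_a\partial_b\Psi_u=0.\tag{6}
$$

Put $z=(a,b)/\tau$ and $W=(1+|z|^2)^3$. For $|c|\le1$, the correlation $-cu/\tau^2$ has modulus at most $1-\eta$. Differentiating the density gives, for $i\in\{0,1\}$ and $j\in\{0,1,2\}$,
$$
|\partial_u^i\partial_c^j\Psi_u|\lesssim\tau^{-2i}(1+|z|^2)^{i+j}\Psi_u,\qquad|\partial_u^i\nabla_{a,b}\Psi_u|\lesssim\tau^{-2i-1}(1+|z|^2)^{i+1/2}\Psi_u.\tag{7}
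$$
Also $\Psi_u\lesssim\Gamma:=\tau^{-2}e^{-|z|^2/4}$. The integral over $(a,b)$ of $\Gamma$ times any fixed polynomial in $|z|$ is $O(1)$.

**Step 2: a cutoff.** Fix a smooth nondecreasing function $\zeta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a smooth $\kappa(a,b)\in[0,1]$ that is even in $b$, equals one on $[-\frac1{16},\frac1{16}]^2$, and vanishes outside $[-\frac18,\frac18]^2$.

A nonnegative function with bounded second derivatives has gradient at most a constant times its square root. Therefore $\zeta'+|\zeta''|\lesssim\sqrt{\zeta'}$ and $|\nabla\kappa|\lesssim\sqrt\kappa$. Since $\nabla\kappa$ vanishes near the origin, we also have $|\nabla\kappa|\lesssim\tau|z|$.

Let $\ell=\eta\tau$, and define
$$
t_\pm=\frac{1\mp q-\sqrt{(a\mp b)^2+\ell^2}}{\ell},\qquad\chi=\kappa\,\zeta(t_+)\zeta(t_-),\qquad\lambda_\pm=\frac{\kappa\,\zeta'(t_\pm)}\ell,\qquad\Lambda=\lambda_++\lambda_- .
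$$
Then $\chi$ is smooth and supported in $\Theta$. On the support of $\kappa$, $t_+\le1$ forces $q\ge5/8$, and $t_-\le1$ forces $q\le-5/8$. So the layers $U_\pm=\{\lambda_\pm>0\}$ are disjoint subsets of $\Theta$, and
$$
-\partial_c\chi=\lambda_+-\lambda_- .
$$
For fixed $(a,b)$, each layer has length at most $\ell$ in $c$, and $\int\lambda_\pm\,dc=\kappa(a,b)$. Also $\Lambda\lesssim1/\tau$.

On $\Theta$, the first derivatives of $t_\pm$ are $O(1/\tau)$ and the second derivatives are $O(1/\tau^2)$. Consequently,
$$
|\nabla\chi|\lesssim\tau^{-1}\sqrt{\tau\Lambda}+\tau|z|,\qquad|\nabla^2\chi|\lesssim\tau^{-2}\sqrt{\tau\Lambda}+1.\tag{8}
$$

**Step 3: the populations.** Let $\sigma_u$ be given by (5) with $\psi=\chi\Psi_u$. By (6),
$$
\sigma_u=(\lambda_+-\lambda_-)\Psi_u+R_u,
$$
$$
R_u=-u\big[\Psi_u\,\partial_a\partial_b\chi+\partial_a\chi\,\partial_b\Psi_u+\partial_b\chi\,\partial_a\Psi_u+\partial_c^2(c\chi\Psi_u)\big].
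$$
From here on, all functions and integrals are restricted to $\Theta$. Combining (7), (8) and $u\le\tau^2$ gives
$$
|R_u|+\tau^2|\partial_uR_u|\lesssim(\sqrt{\tau\Lambda}+\tau^2)\,W\Psi_u.\tag{9}
$$
In particular, $\int|R_u|\,dc\lesssim\tau W\Gamma$.

Write $\sigma,\Psi,R$ for the functions at $u=u_0$, and put
$$
I=\tau\mathbf 1\{\Lambda>0\}+\tau^2,\qquad J=I\,W^2\Psi .
$$
Since $\int I\,dc\lesssim\tau^2$, we have $\int J\lesssim\tau^2$. By (9) and the arithmetic–geometric mean inequality,
$$
|R|\le\tfrac12\Lambda\Psi+CJ.\tag{10}
$$

Let $\mu_\pm$ have density $(\sigma^\pm+J)/Z$, where $\sigma^\pm$ are the positive and negative parts of $\sigma$ and $Z=\int(\sigma^++J)$. The flip $(a,b,c)\mapsto(a,-b,-c)$ preserves $\chi$, $\Psi$ and $J$, and changes the sign of $\sigma$. So both densities integrate to one, and $\mu_-$ is the flip of $\mu_+$.

For any $k$ with $u=1/k\le(1-\eta)\tau^2$, Lemma 9 gives
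$$
Q_+^k(o)-Q_-^k(o)=\frac1Z\int F_o\,\sigma=\frac1Z\int F_o\,(\sigma_{u_0}-\sigma_u).\tag{11}
$$
This proves (b).

**Step 4: the risk.** On $U_+$ we have $0<t_+<1$. Hence, on $U_+$,
$$
(1-q)/2\le|a-b|/2+\ell,\qquad 1-c\lesssim\tau(1+|z|).
$$
Let $\Psi^{(1)}(a,b)=\Psi(a,b,1)$. By (7), $|\Psi-\Psi^{(1)}|\lesssim\tau W\Gamma$ on $U_+$. Therefore
$$
Z\ge\int_{U_+}\sigma\ge\int\kappa\,\Psi^{(1)}\,da\,db-O(\tau)\ge1-O(\tau).
$$
Choose $\tau_0$ small enough that the right side is at least $1/2$.

Outside $U_+$, (10) gives $\sigma^+\le CJ$. On $U_+$ we have $\sigma^+\le\lambda_+\Psi+|R|$. It follows that
$$
\begin{aligned}
\int\frac{1-q}2(\sigma^++J)&\le\int_{U_+}\Big(\frac{|a-b|}2+\ell\Big)(\lambda_+\Psi+|R|)+O(\tau^2)\\
&\le\int_{\mathbb R^2}\Big(\frac{|a-b|}2+\ell\Big)\Psi^{(1)}\,da\,db+O(\tau^2).
\end{aligned}
$$
Under $\Psi^{(1)}$, the variable $(a-b)/2$ is centered normal with variance $(\tau^2+u_0)/2\le\tau^2$. The last integral is thus at most $(\sqrt{2/\pi}+\eta)\tau$. Dividing by $Z$ proves (a).

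**Step 5: other bag sizes.** Let $\eta=9/10$. We have $Q_+^k(o)+Q_-^k(o)=Z^{-1}\int F_o\,(|\sigma|+2J)$. By (11), the Cauchy–Schwarz inequality and $\sum_oF_o=1$,
$$
H^2(Q_+^k,Q_-^k)\le\sum_o\frac{(Q_+^k(o)-Q_-^k(o))^2}{Q_+^k(o)+Q_-^k(o)}\le\frac1Z\int\frac{(\sigma_{u_0}-\sigma_u)^2}{|\sigma|+2J}.
$$

For the denominator, (10) gives $|\sigma|\ge\Lambda\Psi/2-CJ$. Hence $|\sigma|+2J\gtrsim(\Lambda+I)\Psi$.

For the numerator, (7), (9) and $\sqrt{\tau\Lambda}\le\Lambda+I$ give
$$
|\sigma_{u_0}-\sigma_u|\lesssim\tau^{-2}|u-u_0|\,(\Lambda+I)\,W\sup_{0\le u'\le\tau^2/10}\Psi_{u'} .
$$
All correlations now have modulus at most $1/10$, so
$$
\sup_{u'}\Psi_{u'}^2/\Psi\lesssim\tau^{-2}\exp\big(-|z|^2/1.1+|z|^2/1.8\big)\le\Gamma .
$$
We conclude that $H^2\lesssim\tau^{-4}(u-u_0)^2\int(\Lambda+I)W^2\Gamma$. This integral is $O(1)$ because $\int(\Lambda+I)\,dc\lesssim1$, which proves (c). ∎

### 6.6 Proof of Theorem 3

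Fix $\eta$, and apply Theorem 10 with $u_0=1/k$ and $\tau^2=1/((1-\eta)k)$. For all large $k$, this gives populations with $Q_+^k=Q_-^k$ and
$$
\sqrt k\,\nu_k\le\frac{\sqrt{2/\pi}+2\eta}{\sqrt{1-\eta}} .
$$
Letting $\eta$ tend to zero slowly enough with $k$ gives $\limsup\alpha_k\nu_k\le1$. For the finitely many remaining $k$, let both populations be the point mass at the uniform source. In particular, $\nu_k\le C/\sqrt k$ for all $k$.

The output of any rule has the same law under both populations. A proper rule returns one of $f_+,f_-$ with probability at least $1/2$, and that classifier has risk $1-\nu_k$ under the opposite population. The last claim holds because the risks of any classifier under $\mu_+$ and $\mu_-$ sum to one. ∎

### 6.7 Proofs of Theorems 5(b) and 4(b)

In either model, let $\mathcal R$ be the minimax expected risk subject to $\mathcal E^*\le\nu$. Let $m=\lfloor(d-1)/2\rfloor\ge d/4$. Choose a shattered set consisting of a point $x_0$ and $m$ disjoint pairs. The source with $X=x_0$ and $\Pr(Y=1)=\nu/2$ shows that $\mathcal R\ge\nu/2$.

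We use the following observation. Suppose $h$ is nonincreasing and eventually finite, and that
$$
\mathcal R\gtrsim\min\{1,\sqrt K\,\nu,h(K)\}\quad\text{for all }K\ge1.\tag{12}
$$
Then $\mathcal R\gtrsim\min\{1,\inf_K(\sqrt K\,\nu+h(K))\}$.

To see this, let $K_*=\inf\{K\ge1:\sqrt K\,\nu\ge h(K)\}$. Letting $K\downarrow K_*$ shows that $\inf_K(\sqrt K\,\nu+h(K))\le2\sqrt{K_*}\,\nu$. If $K_*=1$, the claim follows from $\mathcal R\ge\nu/2$. Otherwise, let $K\uparrow K_*$ in (12).

**Theorem 5(b).** We verify (12) with $h(K)=d/N_K$. For $K$ below any fixed constant, it follows from $\mathcal R\ge\nu/2$.

For larger $K$, apply Theorem 10 with $\eta=9/10$, $\tau^2=10/K$ and $u_0=\bar u_K$. The risk of $f_\pm$ under $\mu_\pm$ is then at most $2\tau$. Moreover, $H^2(Q_+^{k_i},Q_-^{k_i})\lesssim s_i^2$ for every $i$. For large bags this is part (c), and for small bags it holds because $H^2\le2$.

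For $\omega\in\{+,-\}^m$ and $p\in(0,1]$, define a population as follows. With probability $1-p$, the source is the point mass at $(x_0,0)$. Otherwise, choose $j$ uniformly and draw a source from $\mu_{\omega_j}$, placed on the $j$th pair. By shattering, $\mathcal E^*\le2p\tau$.

The features of a bag reveal which component generated it, and $H^2$ is subadditive over independent bags. So if $\omega$ and $\omega'$ differ in one coordinate, the laws of the data satisfy $H^2\lesssim pN_K/m$. Choose
$$
p=\min\Big\{1,\ \frac\nu{2\tau},\ \frac d{CN_K}\Big\}
$$
with $C$ large. Then $\mathcal E^*\le\nu$, and the total variation distance between these laws is at most $H\le1/2$.

We finish with Assouad's argument. Let $e_j^\pm(f)\in[0,1]$ be the risk of $f$ under $\mu_\pm$ placed on pair $j$, so that $e_j^++e_j^-=1$. If $\omega$ and $\omega'$ differ only in that $\omega_j=+$ and $\omega'_j=-$, then
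$$
\mathbb E_\omega\, e_j^+(\hat f)+\mathbb E_{\omega'}\,e_j^-(\hat f)\ge1/2 .
$$
The risk under $\omega$ is at least $\frac pm\sum_je_j^{\omega_j}(\hat f)$. Averaging over $\omega$ gives $\mathcal R\ge p/4$, which is (12). ∎

**Theorem 4(b).** A common population is a special case of arbitrary populations, and $N_K\le M$. So Theorem 5(b) gives $\mathcal R\gtrsim\min\{1,d/M\}$. It remains to verify (12) with $h(K)=M_K/M$, and we may assume $h(K)>0$.

Define two models, indexed by a sign. For each bag with $k_i>K$, with probability $p$ draw its source from the population $\mu_\pm$ that Theorem 3 provides for size $k_i$, placed on the first pair. In all other cases, use the point mass at $(x_0,0)$.

The data have the same law in the two models, and both satisfy $\mathcal E^*\le Cp\,h(K)/\sqrt K$. The two risks of any classifier sum to at least $p\,h(K)$. Taking $p=\min\{1,\sqrt K\,\nu/(Ch(K))\}$ ensures $\mathcal E^*\le\nu$ and gives $\mathcal R\gtrsim\min\{\sqrt K\,\nu,h(K)\}$, as required. ∎
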